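# Optimal Rounding Error for One-to-One Synthetic Relational Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alim et al. (2024) link differentially private synthetic tables by fitting a weighted bi-adjacency matrix and then rounding it. For $n$ relationships, their bound on the excess mean squared error is $\tilde O(1/n)$. It is proved before rounding, and it survives rounding for many-to-many and one-to-many relationships. We show that it cannot be extended to one-to-one relationships. For these, the worst-case cost of rounding is $\Theta(n^{-2/3}\log^{-1/3}n)$, even with no privacy noise and with synthetic tables distributed exactly like the real ones. More generally, we determine the optimal mean squared and maximum rounding errors, up to constants, for all numbers of rows and binary columns. We also prove that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm beats this rate when given the real tables and their exact cross-table marginals.

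## 1 Introduction

A synthetic relational database must obey the schema of the database it replaces. If every real patient has exactly one medical file, and every file belongs to exactly one patient, the same must hold in the synthetic copy. The copy should also reproduce the statistics of linked records.

Alim et al. (2024) pursue both goals under differential privacy (DP). They synthesize the tables, fit a weighted bi-adjacency matrix to noisy cross-table marginals, and round it. Their formulation requires one-to-many and one-to-one relationships to keep their type. They give rounding procedures for the many-to-many and one-to-many cases, and both add only $O(1/n)$ to the mean squared error. The one-to-one case is left untreated:

> *How accurately can a weighted bi-adjacency matrix be rounded when every record must have exactly one partner?*

We answer this question up to constant factors (Theorem 1). With enough columns, the optimal mean squared error is of order $n^{-2/3}\log^{-1/3}n$. At a fixed privacy budget, this is polynomially larger than the error due to privacy (Corollary 2). For $3$-way marginals, about $n^{2/9}$ columns are enough. The same rate is the computational limit when an error-free linking exists (Theorem 3).

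To see where the exponent comes from, put weight $1/2$ on the edges of $L$ disjoint cycles of equal length. Rounding each cycle as a whole gives error about $n/\sqrt L$ in the counts. Cutting the cycles lets each be balanced separately, but requires about $L$ new edges. The two costs meet at $L=n^{2/3}$.

The difficulty is that a rounding procedure may choose its new edges freely, and marginals see them only through a few columns at a time. We construct tables on which the errors of new edges cannot cancel by more than a factor $\sqrt{\log n}$ (Section 4). We then show that this much cancellation can always be achieved (Section 5).

### Related Work

Other DP generators for relational data include those of Xu et al. (2023) and Cai et al. (2023, 2025). We are not aware of a lower bound on rounding error in this literature.

Rounding fractional matchings under linear constraints has a longer history. Arora, Frieze and Kaplan (2002) cut alternating cycles into short pieces. Chekuri, Vondrák and Zenklusen (2011) obtain concentration bounds at the price of a small bias. Balancing their two error terms already gives maximum error $O(n^{2/3}\log^{1/3}N)$ for $N$ constraints, so the exponent $2/3$ is not new as an upper bound. It is also well known that one long cycle defeats every unbiased rounding. Our lower bounds apply to all procedures, including biased ones that know the queries, and we know of no earlier lower bound of this order.

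Bounds independent of $n$ come from necklace splitting (Grandoni et al., 2014). The closest recent work is by Hogan, Scott and Tsarev (2026). For the uniform fractional matching and edge labels in the $\ell_1$ ball of $\mathbb R^N$, they prove error $O(N^2)$ and give examples with error $\Omega(\sqrt N)$. Lemma 7(c) gives $O(N)$ in their setting. We show that a linear bound is optimal for general fractional matchings in the maximum norm, which leaves the optimal order in their setting open.

We borrow bit-by-bit rounding from Lovász, Spencer and Vesztergombi (1986); see Doerr (2006) for its use with hard constraints. Our Gaussian smoothing step is inspired by Eldan (2020). The Hadamard amplification in our hardness proof is due to Charikar, Newman and Nikolov (2011).

## 2 Preliminaries and Problem Formulation

Fix $k\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $k$, and $\log$ has base two.

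### 2.1 Cross-Table Marginals

Let $X=(x_i)$ and $Y=(y_j)$ be tables with $n$ rows in $\{\pm1\}^d$. A *workload* is a pair $(S_1,S_2)$ of nonempty column sets, one from each table, with $|S_1|+|S_2|=k$. There are $W\asymp d^k$ workloads. Each has $2^k$ *queries* $q(x,y)\in\{0,1\}$, which indicate the possible values of $(x_{S_1},y_{S_2})$. For $E\in\mathbb R^{n\times n}$, define
$$q(E)=\sum_{i,j}E_{ij}\,q(x_i,y_j),\qquad \|E\|_{\max}=\max_q|q(E)|,\qquad \|E\|_{\rm rms}^2=\frac1W\sum_q q(E)^2 .$$

Let $\mu_q$ be the real marginals. For a bi-adjacency matrix $B$ of total weight $n$, the error measure of Alim et al. is
$$\mathsf{mse}(B)=\frac1W\sum_q\big(q(B)/n-\mu_q\big)^2.$$
If a weighted matrix $P$ has the real marginals, then $\mathsf{mse}(B)=\|B-P\|_{\rm rms}^2/n^2$.

The *parity coefficient* of a workload is $\hat E(S_1,S_2)=\sum_{i,j}E_{ij}\prod_{a\in S_1}x_{i,a}\prod_{a\in S_2}y_{j,a}$. It is a signed sum of that workload's $2^k$ counts, so
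$$\max|\hat E|\le 2^k\|E\|_{\max},\qquad \sum\hat E^2\le 2^kW\|E\|_{\rm rms}^2. \tag{1}$$

### 2.2 Known Guarantees

Suppose the real database has $m$ relationships and degrees at most $d_{\max}$. Alim et al. (2024, Section 7) find, under $\rho$-zero-concentrated DP, a weighted matrix $P$ that with high probability satisfies
$$\mathsf{mse}(P)\le 8\,\mathsf{OPT}+\tilde O\big(d_{\max}/(m\sqrt\rho)\big). \tag{2}$$
Here $\mathsf{OPT}$ is the least error of a weighted matrix on the synthetic tables.

Both of their samplers are unbiased and produce entries with nonpositive pairwise covariances. Hence $\operatorname{Var}q(B)\le q(P)$, and summing over $q$ gives $\mathbb E\|B-P\|_{\rm rms}^2\le n$. Sampling therefore adds at most $1/n$ to the expected mean squared error.

### 2.3 Problem Formulation

A one-to-one relationship is a permutation matrix $\Pi$, and its relaxation is a doubly stochastic matrix $P$. We study
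$$R_{\rm rms}(n,d)=\max_{X,Y,P}\ \min_\Pi\|\Pi-P\|_{\rm rms},\qquad R_{\max}(n,d)=\max_{X,Y,P}\ \min_\Pi\|\Pi-P\|_{\max}.$$
The minima range over all permutation matrices, including those not supported on $P$.

## 3 Main Results

**Theorem 1.** *For all $n$ and $d$ larger than a constant depending on $k$,*
$$R_{\rm rms}(n,d)\asymp\min\Big\{\frac{W}{\sqrt{\log W}},\ \frac{n^{2/3}}{\log^{1/6}n}\Big\},$$
$$R_{\max}(n,d)\asymp\min\Big\{W,\ n^{2/3}\log^{1/3}\Big(2+\frac W{n^{2/3}}\Big),\ n\Big\}.$$
*A randomized polynomial-time algorithm attains $\|\Pi-P\|_{\rm rms}\lesssim n^{2/3}\log^{-1/6}n$.*

*Proof.* See Appendices B.4 and B.7. ∎

The proof of the upper bound on $R_{\max}$ applies to any $W$ linear functionals with coefficients in $[-1,1]$. The second formula is thus also the sharp analogue of Spencer's discrepancy theorem for doubly stochastic matrices. Without degree constraints, the rounding error would be $O(\sqrt W)$.

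The next statement shows that (2) fails for one-to-one outputs, whatever linking algorithm is used.

**Corollary 2.** *Let $n$ be large and $d^k\ge n^{2/3}\log^{1/3}n$. There are a real one-to-one database with $2n$ relationships and synthetic tables with $n$ rows such that:*

1. *each synthetic table has exactly the empirical distribution of its real table;*
2. *some doubly stochastic matrix has zero error;*
3. *every permutation matrix has $\mathsf{mse}\gtrsim n^{-2/3}\log^{-1/3}n$.*

*Proof.* See Appendix B.4. ∎

Nothing worse can happen. The proof of (2) uses only that the feasible matrices form a closed convex set, are nonnegative, and have a fixed total weight. It therefore holds over doubly stochastic matrices, with $\mathsf{OPT}$ taken over that set. Rounding is post-processing, so Theorem 1 gives a private one-to-one linking with
$$\mathsf{mse}\le16\,\mathsf{OPT}+\tilde O\big(1/(m\sqrt\rho)\big)+O\big(n^{-2/3}\log^{-1/3}n\big).$$

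When the synthetic tables are the real tables, a perfect linking exists. It still cannot be found efficiently from the marginals.

**Theorem 3.** *Suppose an algorithm receives the two tables and the exact $k$-way cross-table marginals of a one-to-one database with $n$ relationships, and must output a permutation matrix. Error $\mathsf{mse}\lesssim n^{-2/3}\log^{-1/3}n$ is achievable in randomized polynomial time. For some $c_k>0$, achieving $\mathsf{mse}\le c_kn^{-2/3}\log^{-1/3}n$ in polynomial time with probability $2/3$ implies $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* See Appendix B.8. ∎

## 4 Constructing Hard Tables

Our tables have two kinds of columns. *Detector* columns penalize edges outside a prescribed family of cycles. *Signal* columns penalize linkings that stay inside it.

Let $D$ be the largest power of two not exceeding $d/(2k)$, so that $D^k\asymp W$. Columns come in blocks of $D$. Table $X$ has a detector block and signal block $1$. Table $Y$ has a detector block, signal blocks $2,\dots,k$, and $k-2$ constant blocks. Unspecified entries equal $1$.

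**Detector.** Index both tables by the same set. Each index has a label $v$. Labels are distinct, except that padding rows share the label $*$. Fix a permutation $v\mapsto v^+$ of the labels with $*^+=*$. An edge from label $v$ in $X$ to label $v'$ in $Y$ is *legal* if $v'\in\{v,v^+\}$. Let $\Pi_0$ be the identity, let $\Pi_1$ send each row to its successor and fix the padding rows, and set
$$P=(\Pi_0+\Pi_1)/2 .$$

If there are $n'\ge2$ labels, put $r=\lceil64\log n'\rceil$. Choose codewords $h(v)\in\{\pm1\}^r$ with
$$|\langle h(v),h(v')\rangle|\le r/4\qquad(v\ne v'). \tag{3}$$
By Hoeffding's inequality, random codewords fail with probability at most $n'^2e^{-r/32}\le n'^{-0.8}$. The detector of $x_v$ is $h(v)$ and $h(v^+)$, concatenated in either order. The detector of $y_v$ is $(h(v),h(v))$. Each is repeated $\lfloor D/2r\rfloor$ times.

**Lemma 4.** *Suppose $2r\le D$. If $\Pi$ has $s$ illegal edges, then $\|\Pi-P\|_{\max}\gtrsim s$ and $\|\Pi-P\|_{\rm rms}\gtrsim s/\sqrt r$.*

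*Proof.* See Appendix B.1. ∎

**Signal.** Let $\ell\ge2$ be even, with $L\ell\le n$. Use the labels $(c,t)\in[L]\times\mathbb Z_\ell$, with $(c,t)^+=(c,t+1)$, and $n-L\ell$ padding rows. Give cycle $c$ a *product sign tensor* $T_c=u_c^1\otimes\dots\otimes u_c^k$, where $u_c^a\in\{\pm1\}^D$. At label $(c,t)$, the $k$ signal blocks are
$$(-1)^tu_c^1,\quad(-1)^tu_c^2,\quad u_c^3,\ \dots,\ u_c^k .$$
Padding rows copy the signal of label $(1,0)$. Let $T$ be the tensor of parity coefficients of $\Pi-P$ on the $D^k$ workloads that take one column from each signal block.

**Lemma 5.** *If $\Pi$ has $s$ illegal edges, then $T=\ell\sum_cz_cT_c+T'$. Here $z\in[-1,1]^L$ has at most $s$ coordinates outside $\{\pm1\}$, and $T'$ is a sum of at most $2s$ tensors of the form $\pm u_c^1\otimes u_{c'}^2\otimes\dots\otimes u_{c'}^k$.*

*Proof.* See Appendix B.2. ∎

Orthogonal tensors suffice for the mean squared error. For the maximum error, we need product tensors whose discrepancy stays large when a few coefficients are fractional.

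**Lemma 6.** *There is an absolute constant $J$, a power of two, with the following property. Let $g\ge1$ be an integer with $J2^g\le D$, let $M\le D^k/(J2^g)$ be a power of two, and put $L=gM$. Then there are product sign tensors $T_1,\dots,T_L$ such that*
$$\Big\|\sum_cz_cT_c\Big\|_\infty\ge\tfrac14\sqrt{gL}$$
*for every $z\in[-1,1]^L$ with at most $L/16$ coordinates outside $\{\pm1\}$.*

*Proof.* See Appendix B.3. ∎

## 5 Optimal Rounding

We first round $P$ to a binary matrix with slightly wrong degrees, and then repair the degrees. Write $\partial E\in\mathbb R^{2n}$ for the row and column sums of $E$.

**Lemma 7.** *Let $P$ be doubly stochastic, let $L\ge1$ be an integer, and let $\Phi(E)=\sum E_{ij}w_{ij}$ with $w_{ij}\in\mathbb R^N$. In each case below, there is a binary matrix $Z$ with $n$ ones whose defect $\delta=\partial(Z-P)$ satisfies $\|\delta\|_1\lesssim L$, and for which the stated bounds hold.*

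*(a) If $L\le n$ and $\|w_{ij}\|_\infty\le1$, then $\|\Phi(Z-P)\|_\infty\lesssim n\sqrt{\log(2+N/L)/L}$.*

*(b) If $L\le n$, $\|w_{ij}\|_2\le1$, and unit vectors $\kappa_1,\dots,\kappa_{2n}$ in a Hilbert space are given, then $\|\Phi(Z-P)\|_2\lesssim n/\sqrt L$ and $\|\sum_v\delta_v\kappa_v\|\lesssim\sqrt L$.*

*(c) If $N\le L$ and $\|w_{ij}\|_2\le1$, then $\|\Phi(Z-P)\|_2\lesssim\sqrt L$.*

*Proof.* See Appendix B.5. ∎

The *naive repair* deletes at most $\|\delta\|_1$ edges to leave a matching, and adds equally many to make it perfect. With (b) and $L=\lceil n^{2/3}\rceil$, it gives a permutation matrix with
$$\|\Phi(\Pi-P)\|_2\lesssim n^{2/3}\qquad\text{whenever }\|w_{ij}\|_2\le1. \tag{4}$$

To save a logarithmic factor, we move edges from overused rows to unused rows. This is cheap when the two groups look alike after Gaussian smoothing. Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and let $\tau>0$. For a unit vector $u$, define $\kappa(u)\in L^2(\gamma)$ by
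$$\kappa(u)(z)=\exp\big(\sqrt\tau\langle u,z\rangle-\tau\big).$$
Then $\langle\kappa(u),\kappa(u')\rangle=e^{\tau(\langle u,u'\rangle-1)}$, so $\kappa(u)$ is a unit vector.

**Lemma 8.** *Let $\phi_i,\phi_i',\psi_i$ be unit vectors for $i\in[s]$, and let $\Gamma=\|\sum_i\kappa(\phi_i)-\sum_i\kappa(\phi_i')\|$. Some permutation $\pi$ satisfies*
$$\Big\|\sum_i(\phi_i-\phi'_{\pi(i)})\otimes\psi_i\Big\|_2\lesssim\frac s{\sqrt\tau}+e^{\tau/2}\Gamma+s^{2/3}.$$

*Proof.* See Appendix B.6. ∎

We will make $\Gamma$ polynomially smaller than $L$. We can then take $\tau\asymp\log L$, which reduces the repair cost from $L$ to $L/\sqrt{\log L}$.

## 6 Conclusion, Future Work, and Limitations

We determined the cost of enforcing a one-to-one relationship when rounding a weighted bi-adjacency matrix. It can exceed the cost of privacy by a polynomial factor, so a guarantee for the relaxed matrix need not describe the released database.

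Our bounds are worst-case, and we have not optimized the constants. They assume that the tables are fixed before linking, so they do not constrain methods that edit rows while linking them. It remains to find the optimal error for prescribed many-to-many degree sequences and for joins of more than two tables. We also do not know whether the bounds of Theorem 1 that depend only on $W$ can be attained in polynomial time.

## Appendix A. Background Results

We use the following published results. Here $C,c>0$ are absolute constants.

- **Spencer (1985).** Any $K$ vectors in $[-1,1]^N$ have a signed sum of $\ell_\infty$ norm at most $C\sqrt{K\log(2+N/K)}$.
- **Hobby and Rice (1965).** Given $N$ integrable functions on an interval, some $\pm1$-valued step function with at most $N$ sign changes is orthogonal to all of them.
- **Johnson and Lindenstrauss (1984).** For $\eta\in(0,1)$, any $K\ge2$ unit vectors can be mapped to dimension $O(\eta^{-2}\log K)$ so that all inner products, including squared norms, change by at most $\eta$.
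- **Khintchine's inequality (Szarek, 1976).** For uniform random signs $\epsilon$, $\mathbb E|\langle\epsilon,z\rangle|\ge\|z\|_2/\sqrt2$.
- **Talagrand (1995).** If $f$ is convex and $\lambda$-Lipschitz in $\ell_2$, then $\Pr(|f(\epsilon)-\mathbb Ef|\ge u)\le Ce^{-cu^2/\lambda^2}$.
- **Set splitting (Guruswami, 2004; see Charikar et al., 2011, and Spielman and Zhang, 2022).** There are constants $b,\eta_0>0$ for which the following problem is NP-hard. The input is a family of $4$-element sets, with each element in at least one and at most $b$ sets. In a YES instance, some sign vector sums to zero on every set. In a NO instance, every sign vector has nonzero sum on at least an $\eta_0$ fraction of the sets.

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 4

Score an edge from label $v$ to label $v'$ by $\langle h(v)+h(v^+),h(v')\rangle$. This is the inner product of the two detectors. By (3), all legal edges leaving $v$ have the same score, $r+\langle h(v),h(v^+)\rangle\ge3r/4$. Every illegal edge has score at most $r/2$.

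For detector position $a\in[2r]$, put $e_a=\sum_{i,j}(P-\Pi)_{ij}x_{i,a}y_{j,a}$. Since $P$ uses only legal edges, summing scores row by row gives $\sum_ae_a\ge sr/4$. Hence $\max_ae_a\ge s/8$ and $\sum_ae_a^2\ge rs^2/32$.

Take any copy of position $a$ in each table, and one column from each constant block. The resulting workload has parity coefficient $-e_a$. There are at least $(D/4r)^2D^{k-2}$ such workloads for each $a$, and they are distinct for distinct $a$. Their squared coefficients sum to at least $s^2D^k/(512r)$. Both claims follow from (1). ∎

### B.2 Proof of Lemma 5

We sum over the rows of $X$. The two legal edges leaving $(c,t)$ have signal tensors $T_c$ and $-T_c$. This row therefore contributes zero under $P$. Under $\Pi$, it contributes $\pm T_c$ if its edge is legal, and one term of $T'$ otherwise. A padding row contributes zero to $T$ if its edge is legal, and two terms of $T'$ otherwise.

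Suppose all edges leaving cycle $c$ are legal. If $(c,t)$ is linked to $(c,t+1)$, injectivity forces $(c,t+1)$ to be linked to $(c,t+2)$, and so on. Thus $\Pi$ agrees with $\Pi_0$ or with $\Pi_1$ on the whole cycle, and $z_c=\pm1$. At most $s$ cycles have an illegal edge leaving them. ∎

### B.3 Proof of Lemma 6

Factor $M=M_1\cdots M_k$ into powers of two, with $M_1\le D/(J2^g)$ and all $M_a\le D$. Let $H$ be the Kronecker product of Hadamard matrices of these orders. For $\epsilon^1,\dots,\epsilon^J\in\{\pm1\}^M$, define the seminorm
$$N_\epsilon(z)=\frac1{JM}\sum_{j=1}^J\|H(\epsilon^j\odot z)\|_1,$$
where $\odot$ is the entrywise product. Since $\|Hy\|_1\le M\|y\|_2$, we have $N_\epsilon(z)\le\|z\|_2$.

Fix a sign vector $z$. As a function of $\epsilon\in\mathbb R^{JM}$, $N_\epsilon(z)$ is convex and $J^{-1/2}$-Lipschitz. By Khintchine's inequality, its mean over random signs is at least $\sqrt{M/2}$. By Talagrand's inequality, it is below $\sqrt M/2$ with probability at most $Ce^{-c'JM}$. This is less than $2^{-M}$ for a large constant $J$. We can therefore fix $\epsilon$ such that $N_\epsilon(z)\ge\sqrt M/2$ for all sign vectors $z$.

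Index the tensors by $(p,i)\in[g]\times[M]$ and their entries by $(j,\sigma,\omega)\in[J]\times\{\pm1\}^g\times[M]$. Set
$$T_{p,i}(j,\sigma,\omega)=\sigma_p\,\epsilon^j_i\,H_{\omega,i}.$$
Writing $\omega=(\omega_1,\dots,\omega_k)$ shows that this is a product tensor. Its first factor is indexed by $(j,\sigma,\omega_1)$, and the others by $\omega_2,\dots,\omega_k$. Pad each factor to length $D$ with ones.

Split $z$ into $z_1,\dots,z_g\in[-1,1]^M$, and suppose $z_p$ has $s_p$ coordinates outside $\{\pm1\}$. Then $z_p$ lies within distance $\sqrt{s_p}$ of a sign vector. Maximizing over $\sigma$ and averaging over $(j,\omega)$ gives
$$\Big\|\sum_c z_cT_c\Big\|_\infty\ge\sum_pN_\epsilon(z_p)\ge\frac{g\sqrt M}2-\sum_p\sqrt{s_p}\ge\frac{\sqrt{gL}}2-\sqrt{\frac{gL}{16}}.\qquad∎$$

### B.4 Proof of the Lower Bounds in Theorem 1 and of Corollary 2

In both cases we choose $L$ with $2\le L\le\min\{W,n/2\}$, and set $\ell=2\lfloor\min\{L,n/L\}/2\rfloor$. There are at most $L^2+1$ labels. Hence $r\lesssim\log L\lesssim\log d$, and $2r\le D$ for large $d$. Let $\Pi$ be any permutation matrix, and let $s$ count its illegal edges.

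**Mean squared error.** Take $L=\min\{D^k,\lfloor n^{2/3}\log^{1/3}n\rfloor\}$. The $k$-fold tensor products of rows of a $D\times D$ Hadamard matrix form an orthogonal basis, and each has squared norm $D^k$. Let the $T_c$ be distinct members of this basis.

If $s\ge L/4$, Lemma 4 gives $\|\Pi-P\|_{\rm rms}\gtrsim L/\sqrt{\log L}$.

If $s<L/4$, apply Lemma 5. Every term of $T'$ is a signed basis tensor, so at least $L-3s\ge L/4$ basis coefficients of $T$ equal $\pm\ell$. By (1),
$$\|\Pi-P\|_{\rm rms}\gtrsim\ell\sqrt L\gtrsim\min\{L,n/\sqrt L\}.$$
Both outcomes give the claimed bound.

**Maximum error.** Let $\Lambda$ be the claimed order of $R_{\max}$, and put $G=\min\{\Lambda,\log(2+W/\Lambda)\}$. We first check that
$$\Lambda^3\le2n^2G. \tag{5}$$
If $G=\Lambda$, this follows from $\Lambda\le n$. Otherwise put $y=\log(2+W/n^{2/3})\ge1$. Since $\Lambda\le n^{2/3}y^{1/3}$, we have $2+W/\Lambda\ge2^y/y^{1/3}$. Thus $G\ge y/2$, which gives (5).

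Fix a constant $c_0\in(0,1/(2k)]$ with $12c_0JW\le D^k$. Let $g=\lceil c_0G\rceil$, and let $M$ be the largest power of two not exceeding $2c_0\Lambda/g$. It exists once $\Lambda\ge1/c_0$. For large $d$,
$$J2^g\le2J(2+W)^{c_0}\le D,\qquad J2^gM\le J\cdot\frac{6W}\Lambda\cdot2c_0\Lambda\le D^k.$$
So Lemma 6 applies, with $L=gM\in[c_0\Lambda,2c_0\Lambda]$.

If $s>L/16$, Lemma 4 gives error $\gtrsim\Lambda$. Otherwise Lemmas 4–6, together with (1) and (5), give
$$\|\Pi-P\|_{\max}\gtrsim\max\big\{s,\ \tfrac14\ell\sqrt{gL}-2s\big\}\gtrsim\ell\sqrt{gL}\gtrsim\min\{L,n\sqrt{g/L}\}\gtrsim\Lambda .$$

**Corollary 2.** Use the tables $X,Y$ of the mean squared error construction as the synthetic tables. The real database consists of two copies of $(X,Y)$, one linked by $\Pi_0$ and the other by $\Pi_1$. Its marginals are those of $P$, so $\mathsf{mse}(\Pi)=\|\Pi-P\|^2_{\rm rms}/n^2$. ∎

### B.5 Proof of Lemma 7

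Let $j_0=\lceil\log(2n^2)\rceil$. Round the entries of $P$ up or down to multiples of $2^{-j_0}$, keeping their sum equal to $n$. The entries change by at most $1/2$ in total, which all the claimed bounds absorb. We now remove one binary digit at a time, for $j=j_0,\dots,1$.

**One step.** The current matrix has total weight $n$, and its entries are multiples of $2^{-j}$ in $[0,1]$. Let $\delta$ be its defect. Consider the bipartite graph of entries that are odd multiples of $2^{-j}$. Its number of edges is even and at most $2^jn$.

Decompose this graph into closed trails and open trails. Do so in such a way that each odd-degree vertex ends exactly one open trail, and no other vertex ends one. Concatenate the trails into a list $e_1,e_2,\dots$, and define *beads* $A_p=\mathbf 1_{e_{2p}}-\mathbf 1_{e_{2p-1}}$.

For signs $\sigma_p$, put $U=\sum_p\sigma_pA_p$. Adding $\pm2^{-j}U$ preserves the total weight, keeps all entries in $[0,1]$, and makes them multiples of $2^{-(j-1)}$.

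**Growth of the defect.** Suppose $\sigma$ has at most $K'$ sign changes. Each passage of a trail through a vertex pairs two edges whose list positions have opposite parity. This includes the first and last edges of a closed trail, because its length is even. The pair cancels in $\partial U$ unless its two beads have different signs.

At most $K'$ consecutive pairs fail to cancel. At most $K'$ closing pairs fail, since each failure needs a sign change inside its trail. Thus $\partial U=\alpha+\beta$, where $\|\beta\|_1\le4K'$, and $\alpha$ equals $\pm1$ on odd-degree vertices and $0$ elsewhere.

At an odd-degree vertex, $\delta_v$ is an odd multiple of $2^{-j}$. Therefore $|\delta_v+2^{-j}|+|\delta_v-2^{-j}|=2|\delta_v|$. Averaging over the two global signs shows that one of them satisfies
$$\|\delta\pm2^{-j}\partial U\|_1\le\|\delta\|_1+4K'2^{-j}.$$
We always use that sign. It does not affect the norms estimated below. Since we will have $K'\lesssim2^{j/2}L$, the bound $\|\delta\|_1\lesssim L$ holds throughout.

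It remains to choose $\sigma$. Put $K=\lceil2^{j/2}L\rceil$.

**Case (a).** Divide the beads into at most $K$ consecutive groups of size $O(2^jn/K)$. Give each group one sign, using Spencer's theorem. Then
$$\|\Phi(2^{-j}U)\|_\infty\lesssim\frac nK\sqrt{K\log(2+N/K)}\le2^{-j/4}\,n\sqrt{\frac{\log(2+N/L)}L}.$$

**Case (b).** Start from the same groups. There are at most $2^j\|\delta\|_1\lesssim2^jL$ open trails. With at most $K$ further cuts between beads, we can ensure that each group contains $O(2^{j/2})$ whole open trails.

Let $A$ be the sum of the beads in a group. A whole closed trail contributes nothing to $\partial A$. A whole open trail contributes at most $2$ in $\ell_1$ norm, as does each of the at most two partial trails. Hence $\|\partial A\|_1\lesssim2^{j/2}$.

Give the at most $2K$ groups independent uniform signs. Then
$$\mathbb E\|\Phi(2^{-j}U)\|_2^2\lesssim\frac{n^2}K\le2^{-j/2}\frac{n^2}L,\qquad \mathbb E\Big\|2^{-j}\sum_v(\partial U)_v\kappa_v\Big\|^2\lesssim2^{-j}K\lesssim2^{-j/2}L.$$
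With probability at least $1/2$, both quantities are at most four times their expectations. Fix such signs.

**Case (c).** Apply the Hobby–Rice theorem to the coordinates of the function that equals $\Phi(A_p)$ on $[p-1,p)$. Let $\bar\sigma_p$ be the average of the resulting step function on this interval. Then $\sum_p\bar\sigma_p\Phi(A_p)=0$, and at most $N$ of the $\bar\sigma_p$ lie outside $\{\pm1\}$.

Choose independent signs $\sigma_p$ with means $\bar\sigma_p$. Each is a value taken by the step function on its interval, so $\sigma$ has at most $N\le L$ sign changes. Also $\mathbb E\|\Phi(U)\|_2^2\le4N$. Some choice therefore has $\|\Phi(2^{-j}U)\|_2\le2^{1-j}\sqrt L$.

In all three cases, summing the geometric bounds over $j$ completes the proof. ∎

### B.6 Proof of Lemma 8

Let $I$ be uniform on $[s]$, let $G$ be an independent standard Gaussian vector, and put $V=\sqrt\tau\phi_I+G$. Define $V'=\sqrt\tau\phi'_{I'}+G'$ in the same way.

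The density of $V$ with respect to $\gamma$ is $e^{\tau/2}s^{-1}\sum_i\kappa(\phi_i)$, and similarly for $V'$. By Cauchy–Schwarz, their total variation distance is at most $e^{\tau/2}\Gamma/(2s)$. Couple $(I,G)$ with $(I',G')$ so that $V\ne V'$ has at most this probability.

On the event $V=V'$, we have $\phi_I-\phi'_{I'}=(G'-G)/\sqrt\tau$. The coordinates of $G$ are orthonormal random variables. Bessel's inequality therefore gives $\|\mathbb E[G\otimes\zeta]\|_2^2\le\mathbb E\|\zeta\|_2^2$ for every random vector $\zeta$, and the same holds for $G'$. Taking $\zeta=\psi_I\mathbf 1\{V=V'\}$, and bounding the remaining event by twice its probability, we get
$$\big\|\mathbb E[(\phi_I-\phi'_{I'})\otimes\psi_I]\big\|_2\le\frac2{\sqrt\tau}+\frac{e^{\tau/2}\Gamma}s .$$
The matrix $P'_{ii'}=s\Pr(I=i,I'=i')$ is doubly stochastic. Round it using (4), with $w_{ii'}=(\phi_i-\phi'_{i'})\otimes\psi_i/2$. This adds $O(s^{2/3})$. ∎

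### B.7 Proof of the Upper Bounds in Theorem 1

Let $\mathbf q_{ij}\in\{0,1\}^{2^kW}$ list the values $q(x_i,y_j)$. Its Euclidean norm is $\sqrt W$.

**Maximum error.** The bound $n$ is trivial. Lemma 7(c), with $w_{ij}=\mathbf q_{ij}/\sqrt W$ and $L=2^kW$, gives $\|Z-P\|_{\max}\lesssim W$. The naive repair adds $O(W)$.

For the remaining bound, let $L=\lfloor n^{2/3}\log^{1/3}(2+W/n^{2/3})\rfloor$. We may assume $L\le n$. Lemma 7(a), with $w_{ij}=\mathbf q_{ij}$, and the naive repair give error $O(L)$.

**Repair in mean squared error.** For $1\le a<k$, let $\phi_a(x)$ list the indicators of all values of all $a$-sets of columns, divided by $\binom da^{1/2}$. Let $\phi(x)$ be the concatenation of these unit vectors, divided by $\sqrt{k-1}$. Since $\binom da\binom d{k-a}\le W$,
$$\|E\|_{\rm rms}\le(k-1)\Big\|\sum_{i,j}E_{ij}\,\phi(x_i)\otimes\phi(y_j)\Big\|_2. \tag{6}$$

Given $L\ge2$, put $\tau=(\ln L)/(4k)$. Assign to row $i$ the vector $\kappa_v=(\kappa(\phi(x_i)),0)$, and to column $j$ the vector $\kappa_v=(0,\kappa(\phi(y_j)))$. Suppose a binary matrix $Z$ with $n$ ones has a defect satisfying
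$$\|\delta\|_1\lesssim L,\qquad\Big\|\sum_v\delta_v\kappa_v\Big\|\lesssim L^{1-1/(4k)}. \tag{7}$$

Select all but one edge from every nonempty row. This selects $s\lesssim L$ edges, and there are exactly $s$ empty rows. Move the left endpoints of these edges to the empty rows, using the bijection of Lemma 8. Here $\phi_i$, $\phi_i'$ and $\psi_i$ are the feature vectors of the left endpoints, the empty rows and the right endpoints. The quantity $\Gamma$ is the norm of the row part of the sum in (7). By (6), the cost is
$$\lesssim L/\sqrt{\log L}+L^{1-1/(8k)}+L^{2/3}\lesssim L/\sqrt{\log L}.$$
All row sums are now $1$, and the column sums are unchanged. Repeating the operation on columns gives a permutation matrix with $\|\Pi-Z\|_{\rm rms}\lesssim L/\sqrt{\log L}$.

**The bound in terms of $n$.** Apply Lemma 7(b), with $w_{ij}=\mathbf q_{ij}/\sqrt W$ and $L=\lfloor n^{2/3}\log^{1/3}n\rfloor$. Then (7) holds, and the total error is
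$$\lesssim n/\sqrt L+L/\sqrt{\log L}\lesssim n^{2/3}\log^{-1/6}n.$$

This construction is efficient. The signs in Lemma 7(b) are found by sampling and testing, using the explicit inner products of the $\kappa_v$. In Lemma 8, replace the coupling by a doubly stochastic $P'$ that minimizes the convex function $\|\sum P'_{ii'}w_{ii'}\|_2$ to within additive error $1$.

**The bound in terms of $W$.** There are at most $2^{d+1}$ distinct vectors $\kappa_v$. The Johnson–Lindenstrauss lemma with $\eta=d^{-1/2}$ maps them to vectors $\tilde\kappa_v$ in a dimension $N'\lesssim d^2\lesssim W$ that does not depend on $\tau$.

Take $L=2^kW+N'\asymp W$. Apply Lemma 7(c) to
$$w_{ij}=\tfrac13\big(\mathbf q_{ij}/\sqrt W,\ \tilde\kappa_{\text{row }i}+\tilde\kappa_{\text{column }j}\big),$$
which has norm at most $1$. We obtain $\|Z-P\|_{\rm rms}\lesssim\sqrt L$ and
$$\Big\|\sum_v\delta_v\kappa_v\Big\|^2\le\Big\|\sum_v\delta_v\tilde\kappa_v\Big\|^2+\eta\|\delta\|_1^2\lesssim L+L^{2-1/(2k)}.$$
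Thus (7) holds, and the total error is $\lesssim W/\sqrt{\log W}$. ∎

### B.8 Proof of Theorem 3

For the algorithm, find a doubly stochastic matrix with the given marginals by linear programming, and round it using Theorem 1.

For hardness, take a large set-splitting instance with $L$ elements. It has $\Theta(L)$ sets. By using two disjoint copies, we may assume that a YES instance has a solution with $\sum_cz_c=0$.

**Encoding the instance.** Greedily partition the sets into $b'$ classes of pairwise disjoint sets, where $b'\ge4b$ is a constant power of two. Let $M$ be the least power of two exceeding the number of sets. Take a Hadamard matrix $H$ of order $M$ with an all-ones column, and assign the sets to distinct other columns. Put $D=b'M$ and $d=2kD$.

Define $u_c\in\{\pm1\}^D$, with coordinates indexed by a class and a row $\omega$ of $H$. The coordinate is $H_{\omega,Q}$ if $c$ belongs to a set $Q$ of that class, and $1$ otherwise. A balanced solution satisfies $\sum_cz_cu_c=0$. For every real vector $z$, orthogonality gives
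$$\frac1D\Big\|\sum_cz_cu_c\Big\|_2^2\ge\frac1{b'}\sum_Q\Big(\sum_{c\in Q}z_c\Big)^2. \tag{8}$$

**The tables.** Let $\mathbb F$ be a field of characteristic two and size $\asymp\sqrt{L/\log L}$. Let $\xi$ generate $\mathbb F^\times$, and let $\chi$ be a nontrivial additive character. The labels are
$$v=(c,w,t)\in[L]\times\mathbb F\times\mathbb Z_2,\qquad v^+=(c,\xi w,t+1).$$
Thus $n=2L|\mathbb F|$ and $L/\sqrt{\log L}\asymp n^{2/3}\log^{-1/6}n$. For each $c$, the labels with $w\ne0$ form a single cycle, because $|\mathbb F|-1$ is odd.

Draw $\lambda_1,\dots,\lambda_r$ and $\nu_0,\nu_3,\dots,\nu_k$ from $\mathbb F$, and draw signs $\theta_{c,t,a}$, all uniformly and independently. Set
$$h(c,w,t)_a=\theta_{c,t,a}\,\chi(\lambda_aw).$$
For distinct labels, the coordinatewise products of their codewords are independent uniform signs. So (3) holds with probability $1-o(1)$.

Also with probability $1-o(1)$, no nonempty sum of at most $2k$ distinct terms from the list $\lambda_a,\xi\lambda_a,\nu_a,\xi\nu_a$ vanishes. Indeed, each such sum is uniform in $\mathbb F$, and there are only $(\log n)^{O(k)}$ of them. Assume both events.

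In the detector of $x_v$, put $h(v)$ first if $\chi(\nu_0w)=1$, and $h(v^+)$ first otherwise. Fill the signal blocks as follows:

- block $1$ is $(-1)^tu_c$;
- every column of block $2$ is $(-1)^t\prod_{a=3}^k\chi(\nu_aw)$;
- every column of block $a\ge3$ is $\chi(\nu_aw)$.

The algorithm receives these tables and the marginals of $P=(\Pi_0+\Pi_1)/2$.

**YES instances.** Let $z$ be a balanced solution. On the labels of element $c$, let $\Pi$ equal $\Pi_0$ if $z_c=1$, and $\Pi_1$ otherwise. We show that $\Pi$ has exactly the marginals of $P$.

It suffices to check products $f(x)g(y)$ of at most $k$ columns. After repeated columns are cancelled, let $f$ use positions $A$ and $B$ in the two halves of the detector, and the set $S$ of signal columns. Let $g$ use codeword positions $C$, and let $O$ be the set of signal blocks that it uses an odd number of times. Put $\beta=\mathbf 1\{2\in O\}$ and $u_{c,S}=\prod_{a\in S}u_{c,a}$.

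Expand the choice of detector order using $(1\pm\chi(\nu_0w))/2$, and sum $fg$ over the edges of element $c$. By the second event, the sum over $w$ removes every term whose characters do not cancel formally. In particular, it forces $O=\emptyset$ or $O=\{2,\dots,k\}$. In the surviving terms the signs $\theta$ cancel as well, and the sum over $t$ forces $|S|\equiv\beta\pmod 2$. Under these conditions, the sum under $\Pi_0$ is
$$|\mathbb F|\,u_{c,S}\,\big(\mathbf 1\{A=C,B=\emptyset\}+\mathbf 1\{B=C,A=\emptyset\}\big),$$
and the sum under $\Pi_1$ is $(-1)^\beta$ times this.

The two sums can therefore differ only if $O=\{2,\dots,k\}$ and $|S|$ is odd. Then $g$ uses at least $k-1$ columns, so $f$ is a single signal column. The coefficient of $\Pi-P$ is then a multiple of a coordinate of $\sum_cz_cu_c=0$. Hence the input consists of the exact marginals of a one-to-one database.

**NO instances.** Let $\Pi$ have $s$ illegal edges. Fix a small constant $\eta_1>0$. If $s\ge\eta_1L$, Lemma 4 gives $\|\Pi-P\|_{\rm rms}\gtrsim L/\sqrt{\log L}$.

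Suppose $s<\eta_1L$. The product of one column from each of blocks $2,\dots,k$ is $(-1)^t$. For any such choice, the parity coefficients of $\Pi-P$ against block $1$ form the vector $2|\mathbb F|\sum_cz_cu_c$. Here $z_c$ is the average of $(-1)^{t+t'}$ over the edges of $\Pi$ leaving element $c$, where $t,t'$ belong to the two endpoints.

If all edges leaving $c$ are legal, then $\Pi$ agrees with $\Pi_0$ or $\Pi_1$ on its long cycle, so $|z_c|\ge1-2/|\mathbb F|$. At most $s$ elements fail this condition. The sign vector nearest to $z$ leaves $\Omega(L)$ sets unsplit, and at most $bs$ of these contain a failing element. Each of the others has $|\sum_{c\in Q}z_c|\ge2-8/|\mathbb F|\ge1$. For small enough $\eta_1$, (8) and (1) give
$$\|\Pi-P\|_{\rm rms}\gtrsim|\mathbb F|\sqrt L\asymp L/\sqrt{\log L}.$$

In a NO instance, every permutation matrix thus has $\mathsf{mse}>c_kn^{-2/3}\log^{-1/3}n$ for some $c_k>0$. Running the supposed algorithm for its allotted time and evaluating its error decides set splitting with bounded error probability. ∎
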